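\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand*{\MM}{\mathfrak{M}}
\newcommand*{\AAA}{\mathfrak{A}}
\newcommand*{\FO}{\mathrm{FO}}
\newcommand*{\tow}{\mathrm{tow}}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\Sim}{\mathrm{Sim}}
\newcommand*{\Col}{\mathrm{Col}}
\newcommand*{\All}{\mathrm{All}}
\newcommand*{\Sep}{\mathrm{Sep}}

\title{Description Complexity of Unary Structures in First-Order Logic with a Tight Remainder Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description complexity of a finite structure is the size of the smallest first-order sentence that singles it out among the structures of the same cardinality. Size counts literals, conjunctions, disjunctions and quantifiers. Fix a unary vocabulary, and consider a structure whose two most frequent types have $m+\Delta$ and $m\geq 1$ points. Jaakkola, Kuusisto and Vilander placed its description complexity between $3m$ and $\min(3m+3\Delta,6m)$, up to additive constants. We ask whether some piecewise linear expression in the type counts is correct up to a constant. The answer is no: up to an additive constant, the description complexity is
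\[
3m+\Theta\bigl(\min(\Delta,\ \log^*\log^* m)\bigr).
\]
In particular, the conjecture that the earlier upper bound is tight fails. For a random structure of size $n$ with one predicate, the expected description complexity is $3n/2-3\sqrt{n/(2\pi)}+\Theta(\log^*\log^* n)$. The upper bound uses the quantifier prefix both for counting and for settling disputes about the count. The lower bound rests on the structure of nearly optimal formulas.
\end{abstract}

\section{Introduction}

This paper concerns the length of first-order descriptions of finite models over a unary vocabulary. Such a model is determined by the number of points of each type. If the size of the domain is known, one of these numbers is redundant, and a short description should omit the largest one. We ask what this omission costs.

Let the two largest numbers be $m+\Delta$ and $m$. Jaakkola, Kuusisto and Vilander \cite{JKV} showed that the description complexity $C(\MM)$ satisfies
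\begin{equation}\label{eq:old}
3m-3\ \leq\ C(\MM)\ \leq\ \min(3m+3\Delta,\ 6m)+c_\tau ,
\end{equation}
where $c_\tau$ depends only on the vocabulary. Their first upper bound counts every type from below. Their second one omits the largest type, but has to count the others from both sides. They conjectured that the upper bound is tight up to a constant.

The coefficient $3$ has a simple meaning. Each counted point needs a variable, and each variable needs a quantifier, an atomic formula and a connective. A formula of size close to $3m$ can thus mention almost every variable only once. It is not clear that such a formula can bound a number from both sides. Nor is it clear that the optimum should stay within a constant of any linear expression.

\subsection{Contributions}

We determine the order of the remainder $C(\MM)-3m$ for all models at once. Write $\lambda(m):=\log^*\log^* m$.

\begin{theorem}\label{thm:main}
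For every finite unary vocabulary $\tau$ there are constants $a,b,c>0$ with the following property. If the two most frequent types of a finite $\tau$-model $\MM$ have $m+\Delta$ and $m\geq1$ points, where $\Delta\geq0$, then
\[
3m+a\min(\Delta,\lambda(m))-c\ \leq\ C(\MM)\ \leq\ 3m+b\min(\Delta,\lambda(m))+c .
\]
\end{theorem}

Thus the factor of two in \eqref{eq:old} disappears, and the conjecture fails. The lower bound in \eqref{eq:old} is not tight up to a constant either. Omitting the largest type has an unbounded cost, which grows like the iterated logarithm of the iterated logarithm. The theorem refers to the size measure of \cite{JKV}, with no restriction on quantifier rank. As an application, we refine the asymptotic formula of \cite{JKV} for the expected description complexity.

\subsection{Related work and techniques}

The bounds \eqref{eq:old} are the best published ones that we know of. Description complexity in modal logics with counting was studied in \cite{JKV23}. For first-order formula size on linear orders, see \cite{GS,HV}.

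A single iterated logarithm is familiar in this area, since short formulas can describe objects of tower size. This goes back to the nested counters of Stockmeyer \cite{Stockmeyer}, and appears for trees, graphs and words in \cite{DGKS,PSV,HVil}. We borrow such trees, together with the standard trick for merging occurrences of a subformula \cite{FR}. In those works the tree lies in the model. Our models have no binary relations, so the trees lie in the formula, and we can access each of them with only one sign. We use the tower construction twice, which accounts for the two iterations in $\lambda$. One of the uses is a dispute protocol in the spirit of refereed games \cite{FK}.

The lower bound starts by refining the argument on variable graphs in \cite{JKV}. It continues with two Ehrenfeucht--Fra\"iss\'e arguments, one for conjunctions and one for disjunctions. The first is one-sided, like the games for positive first-order logic \cite{Kuperberg}. Each argument costs one tower.

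After the preliminaries in Section \ref{sec:pre}, we prove the upper bound in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. These two sections are independent of each other. Section \ref{sec:expected} treats random models, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

Fix a finite nonempty unary vocabulary $\tau$. Formulas of $\FO[\tau]$ are built from $x=y$, $x\neq y$, $P(x)$ and $\neg P(x)$, all called \textbf{atoms}, using $\land,\lor,\exists,\forall$. Other negations and implications are abbreviations. The \textbf{size} of a formula is the number of occurrences of atoms, binary connectives and quantifiers in it. Passing to prenex form preserves size. We view a prenex sentence as a game in which Eloise chooses the existential variables and Abelard the universal ones.

A \textbf{type} is a subset $\pi\subseteq\tau$. A point has type $\pi$ if it satisfies exactly the predicates in $\pi$, and $\pi(x)$ is the conjunction of atoms saying so. A sentence \textbf{defines} a model $\MM$ of size $n$ if its models of size $n$ are exactly those isomorphic to $\MM$. The \textbf{description complexity} $C(\MM)$ is the least size of such a sentence. Throughout, $m+\Delta$ and $m$ are the two largest type counts of $\MM$, so $n\geq 2m$. We use \eqref{eq:old}, which is Theorems 1 and 4 of \cite{JKV} in the arXiv numbering.

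Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and let $\log^*x$ be the least $j$ with $\tow(j)\geq x$. Logarithms are binary.

We use two standard facts about Ehrenfeucht--Fra\"iss\'e games \cite{Libkin}. First, two unary models agree on all sentences with at most $q$ quantifiers if each type has either equally many points in both or at least $q$ points in both. The same holds for formulas under a common assignment, counting only unused points. Second, structures with one constant and one relation of arity at most $d$ fall into at most $\tow(O(d))$ classes under the $d$-round game.

The following is the merging trick mentioned above.

\begin{lemma}\label{lem:merge}
Let $\psi$ have size $s$ and contain $k$ occurrences of an $r$-ary relation symbol $R$, all positive. On domains with at least two points, $\psi$ is equivalent to a formula of size $O(s+kr)$ with one occurrence of $R$, which is positive. The occurrences of other relation symbols keep their number and sign.
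\end{lemma}
\begin{proof}
Write $\psi$ in prenex form with matrix $\theta(R(\bar t_1),\dots,R(\bar t_k))$. By monotonicity the matrix is equivalent to
\[
\exists a_1a_1'\dots a_ka_k'\Bigl(\theta(a_1=a_1',\dots,a_k=a_k')\land\forall\bar z\bigl(R(\bar z)\lor\bigwedge_{i}(a_i\neq a_i'\lor\bar z\neq\bar t_i)\bigr)\Bigr).\qedhere
\]
\end{proof}

\section{Upper bound formulas}\label{sec:upper}

In this section we prove the following bound. Constants may depend on $\tau$.

\begin{theorem}\label{thm:upper}
If $\MM$ realizes at least two types, then $C(\MM)\leq 3m+O(1+\lambda(m))$.
\end{theorem}

The proof has three parts. We first store about $m$ variables in a tree of height $H=O(\log^*m)$. Each variable occurs once, and a formula of size $O(\log^*H)$ can inspect any branch that Eloise names. We then give a protocol by which Abelard can force her to name a branch of his choice. Finally, we show how to count while using the variables of the protocol as counters too.

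We begin with the storage. A \textbf{shape} of height $0$ is a single node. A shape of height $j+1$ is a root that has, for each shape of height $j$, exactly one child whose subtree has that shape. Each of these children is marked with a bit. The shape of a node is the shape of its subtree, ignoring the bit of the node itself. There are $\tow(j)$ shapes of height $j$.

Given $H\geq2$, let $\ell=\log^*H+1$. Choose shapes $\Sigma_0,\dots,\Sigma_H$ of height $\ell$ such that the set of shapes of children marked $1$ grows strictly from each $\Sigma_g$ to the next. Each $\Sigma_g$ has $2^{O(H)}$ nodes.

A \textbf{table} consists of the following data.
\begin{itemize}
\item A rooted tree whose leaves all have depth $H$. We call its nodes \textbf{vertices} and its leaves \textbf{rows}. Rows have height $0$, and $r[g]$ is the ancestor of the row $r$ at height $g$.
\item For each vertex $v$ of height $g$, a private copy $G_v$ of $\Sigma_g$. The forest of a row $r$ is $F_r=G_{r[0]}\cup\dots\cup G_{r[H]}$. A further copy of $\Sigma_0\cup\dots\cup\Sigma_H$ is the \textbf{reference forest} $F_*$.
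\item Pairwise distinct variables, placed as follows. Each row has a \textbf{handle}. Each node of $F_*$ has one variable, in field $0$. Each node of each $G_v$ has a \textbf{key} in field $0$, a \textbf{name} in field $1$, and boundedly many further variables in numbered fields.
\item A colouring of the nodes of the forests from a fixed finite set. The colour of a node determines its bit, its set of fields, and whether it is a leaf or a root. It also determines whether the node is a \textbf{bottom} node, that is, the root of $G_r$ for a row $r$.
\end{itemize}
The handles, the names and the variables of $F_*$ are called \textbf{tags}. The handle of $r$ and the variables of $F_r$ and $F_*$ are \textbf{visible} from $r$.

A \textbf{check} is a many-sorted first-order formula in negation normal form, evaluated in a $\tau$-model with an assignment to the variables of a table. It may quantify over points, over the nodes of $F_*$, and over the nodes of $F_r$ for a row variable $r$. It may quantify over rows \emph{only existentially}. Besides the atoms of $\FO[\tau]$, it may use the following relations and their negations: colours, the child relation within a forest, equality of shapes, ``the handle of $r$ has value $x$'', and ``field $i$ of the node $e$ has value $x$''. Its free variables range over points.

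\begin{lemma}\label{lem:table}
Fix a set of colours and a check $\chi$. For every table with $V$ variables there is a formula $\chi^\sharp\in\FO[\tau]$ of size $2V+O(\ell)$, with the table variables as additional free variables, such that the following hold in every model with more than $V$ points.
\begin{enumerate}
\item[(a)] If the tags have distinct values and $\chi^\sharp$ holds, then $\chi$ holds.
\item[(b)] If the keys have distinct values, and either $\chi$ holds or two tags have the same value, then $\chi^\sharp$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Storing the table.} Take a variable $z_{j,c,i}$ for each depth $j\leq\ell$, colour $c$ and field $i$. For a node $e$ of depth $j$ and colour $c$ with variables $x_{e,i}$, define
\[
\tr(e):=\bigwedge_i z_{j,c,i}=x_{e,i}\ \land\bigvee_{f\text{ child of }e}\tr(f),
\]
omitting the disjunction at leaves. For a forest $F$, let $\tr(F)$ be the disjunction of $\tr(e)$ over its roots. For a row $r$ with handle $x_r$ and for an inner vertex $v$, define
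\[
B_r:=\neg\tr(G_r)\land a=x_r,\qquad B_v:=\neg\tr(G_v)\land\bigvee_{w\text{ child of }v}B_w .
\]
Let $R(\bar z):=\tr(F_*)$, and let $B(a,\bar z)$ be $B_v$ for the root $v$. Each table variable occurs exactly once in these two formulas, so their total size is below $2V$.

The formula $B(a,\bar z)$ holds iff some row $r$ with handle value $a$ falsifies $\tr(F_r)$. Some point is not the value of any table variable. Hence $\mathrm{Row}(a):=\exists\bar z\,B(a,\bar z)$ says that $a$ is the value of a handle.

Treat $R$ and $B$ as relation symbols. Call a relation \textbf{cheap} if it has a definition of size $O(\ell)$ with $O(1)$ occurrences of $R$ and $B$, all positive. By Lemma \ref{lem:merge}, a formula of size $O(\ell)$ that is positive in boundedly many cheap relations of bounded arity is again cheap. We apply this only a bounded number of times. It suffices to find a cheap $\chi^\sharp$, since we can then merge the occurrences of $R$ and of $B$ and substitute the two formulas above.

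\emph{Images.} The \textbf{image} of a forest $F$ is obtained by replacing each node with the value of its field $0$. It has a child relation $E$, a unary relation for each colour, and a binary relation for each field. It is \textbf{faithful} if the replacement is injective. Let $O_{j,c}$ be the conjunction of the atoms $z_{j,c',i}=o$ over all $c'\neq c$ and all $i$. Then $E(u,v)$ is defined by
\[
\forall o\,\exists\bar z\Bigl(\tr(F)\land\bigvee_{j,c,c'}\bigl(O_{j,c}\land O_{j+1,c'}\land z_{j,c,0}=u\land z_{j+1,c',0}=v\bigr)\Bigr).
\]
Indeed, a branch through the required edge supplies $\bar z$ for every $o$. Conversely, let $o$ be the value of no table variable. Some branch witnesses $\tr(F)$, and $O_{j,c}$ forces its node at depth $j$ to have colour $c$. Colours and fields are defined in the same way.

Let $X_*$ be the image of $F_*$. Its relations are cheap. Let $X_a$ be the structure given by the same definitions with $\neg B(a,\bar z)$ in place of $\tr(F)$. The \emph{complements} of its relations are cheap. If exactly one row $r$ has handle value $a$, then $X_a$ is the image of $F_r$. If the keys are distinct and two rows $r,r'$ have handle value $a$, then $X_a$ has no bottom point. For an unused $o$, such a point would be the key of the roots of both $G_r$ and $G_{r'}$.

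\emph{Comparing images.} For images $X$ and $Y$ define
\begin{align*}
\Sim_0(u,v)&:=\mathrm{Leaf}^X(u)\to\mathrm{Leaf}^Y(v),\\
\Sim_{j+1}(u,v)&:=\Sim_0(u,v)\land\forall u'\Bigl(E^X(u,u')\to\exists v'\bigl(E^Y(v,v')\\
&\qquad\qquad\land\bigwedge_{i=0,1}(\mathrm{Bit}_i^X(u')\to\mathrm{Bit}_i^Y(v'))\land\Sim_j(u',v')\bigr)\Bigr).
\end{align*}
The formula $\Sim^{XY}:=\Sim_\ell$ has size $O(\ell)$. It is negative in $X$ and positive in $Y$. Write $\hat e$ for the image of a node $e$. Induction on the height of $e$ gives two facts.
\begin{enumerate}
\item[(i)] If $X$ is faithful and $e,f$ have the same shape, then $\Sim^{XY}(\hat e,\hat f)$.
\item[(ii)] If $Y$ is faithful and $\Sim^{XY}(\hat e,v)$, then $v=\hat f$ for a node $f$ with the same shape as $e$.
\end{enumerate}
For the step in (ii), note that $e$ has a child of every shape of the next lower height. Hence $f$ has children of all these shapes, with the same bits.

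Let $\Col(X,Y)$ say that some point has two distinct parents in $Y$, or that some node image $u$ of $Y$ satisfies $\forall w\,\neg\Sim^{YX}(u,w)$. This is positive in $Y$ and negative in $X$. If $Y$ is faithful, then $\Col(X,Y)$ is false by (i).

If $X$ is faithful and $Y$ is not, then $\Col(X,Y)$ is true. To see this, take two distinct nodes with the same image in $Y$. If their shapes differ, (ii) gives the second alternative. Otherwise they are neither roots nor siblings, so they have distinct parents. Either these have distinct images, which gives the first alternative, or we repeat the argument with the parents.

Now let both images be faithful. Modify $\Sim^{XY}$ by requiring that $v$ and all witnesses $v'$ differ from a given point $x$. By (ii) all witnesses are forced, and every node of $Y$ is needed as one. Thus $x$ is \emph{not} a node of $Y$ iff every root of $X$ is related to some point by the modified formula. This condition is positive in $Y$ and negative in $X$.

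The complements of the relations of $Y$ now have definitions with the same signs. For instance, $\neg E(u,v)$ holds iff $v$ is not a node, or is a root, or has a parent other than $u$. A colour fails at a non-node or at a node of another colour. A field fails to have a given value at a non-node, at a node without that field, or at a node where it has another value.

Take $(X,Y)=(X_a,X_*)$. This shows that the complements of the relations of $X_*$ are cheap, with parameter $a$. Take $(X,Y)=(X_*,X_a)$ and negate the definitions. This shows that the relations of $X_a$ are cheap. These definitions are correct whenever both structures are faithful images.

\emph{The formula.} Let $\mathrm{Good}(a):=\mathrm{Row}(a)\land\neg\Col(X_*,X_a)$, which is cheap. Translate a check $\psi$ into a cheap formula $\psi'$ as follows. Represent rows by good points, nodes by their images, and equality of shapes by $\Sim$. In front, quantify existentially one good point as the parameter for the negated relations of $X_*$.

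Suppose that the handles are distinct and $X_*$ is faithful. Then the good points represent exactly the rows with faithful images. As rows are quantified existentially, $\psi'$ implies $\psi$. If the keys are distinct as well, then $\psi'$ and $\psi$ are equivalent.

Let $\chi_0$ be the check saying that two tags have the same value although they are of different kinds (handle, name, reference variable), or are names of nodes with different key values. Define
\[
\chi^\sharp:=\exists a\bigl(\mathrm{Row}(a)\land(X_a\text{ has no bottom point}\lor\Col(X_a,X_*))\bigr)\lor(\chi_0\lor\chi)' .
\]
If the tags are distinct, then the first disjunct and $\chi_0$ are false, which gives (a). For (b), let the keys be distinct. A collision between two handles, or else between two reference variables, makes the first disjunct true. If there is none, the translation is exact, and any other collision of tags makes $\chi_0$ true.
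\end{proof}

We next fix the table. By \eqref{eq:old} we may assume that $m$ is large. Starting from $x=\lceil\log m\rceil$, iterate the map $x\mapsto\lceil\log(4x+21)\rceil$ until it reaches its fixed point $6$. Call the values after the initial one $n_{H-2},\dots,n_0=6$. Then $H=O(\log^*m)$, and so $\ell=O(1+\lambda(m))$. For every choice of $n_{H-1}\leq\lceil\log m\rceil$ we have
\begin{equation}\label{eq:room}
2^{n_{g-1}}>4n_g+20\qquad(1\leq g<H).
\end{equation}

Each vertex of height $g+1$ has $2^{n_g}$ children. Their \textbf{addresses} are the bit strings of length $n_g$, which we also read as numbers. Consider a vertex of height $g\leq H-2$ with address $i$. Its \textbf{digit} is bit number $i$ of the address of its parent if $i<n_{g+1}$, and is $*$ otherwise. Let $w_g$ be the vertex of height $g$ on the branch where all addresses are zero. The colour of the root of $G_v$ records the digit of $v$ and whether $v$ is some $w_g$. For a row, it also records the six bits of the address.

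For each $g<H$ there is a \textbf{block} of $2n_g+9$ \textbf{pairs} of variables, each pair being quantified as $\forall b\,\exists y$. One variable of each pair has a role. In order, the roles in block $g$ are:
\begin{enumerate}
\item Eloise's choice $c_g$ and her pointers $s_g^1,s_g^2$;
\item Abelard's registers $\alpha_g^1,\alpha_g^2$, of $n_g$ variables each;
\item Eloise's pointers $p_g^1,q_g^1,p_g^2,q_g^2$;
\item Abelard's switches $\sigma_g^1,\sigma_g^2$.
\end{enumerate}
We store a pair at a vertex $v$ by placing its variables in fields of the root of $G_v$, with field numbers that indicate the role. For $g\geq1$, pair number $i$ of each register of block $g$ is stored at the child of $w_g$ with address $i$. All other pairs of block $g$ are stored at $w_g$. Thus every pair of block $g$ is visible from some row below $w_g$. The last pair is visible from all such rows.

The last pair of block $1$ is \textbf{final}. The other pairs of blocks $H-1,\dots,1$ are \textbf{regular}. Let $T$ be their number. The \textbf{base variables} are the tags, the keys, and some dummy variables in further fields. Let $N$ be their number.

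We arrange that $N+2T=m$. Without dummies, $N+2T$ is polylogarithmic in $m$ for $n_{H-1}=1$ and exceeds $m$ for $n_{H-1}=\lceil\log m\rceil$. It at most doubles when $n_{H-1}$ grows by one. So some choice gives a value in $(m/2,m]$. This value is at most a constant times the total number of nodes in the trees $G_v$. Hence boundedly many dummies per node make up the difference.

The table now has $m+O(1)$ variables, which is less than $n$. Our quantifier prefix is
\begin{equation}\label{eq:prefix}
\forall u\ \ \forall(\text{tags})\ \ \exists(\text{keys and dummies})\ \ \exists y_*\ \forall z\ \ (\text{block }H-1)\cdots(\text{block }0).
\end{equation}

We now give the protocol. Assume that the tags are distinct, and identify each row with the value of its handle. Let $P$ be a nonempty proper subset of the domain. A register variable spells the bit $1$ if its value is in $P$, and $0$ otherwise. The superscripts $1$ and $2$ indicate two independent \textbf{tracks}, and we omit them when discussing one track.

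For $1\leq h\leq H$, the \textbf{descent from level $h$} on a track is \textbf{legal} if the following hold.
\begin{enumerate}
\item[(D1)] For all $g<h$, the pointers $s_g,p_g,q_g$ are rows and $p_g[g+1]=s_g[g+1]$. Moreover, $q_{h-1}=p_{h-1}$.
\item[(D2)] For all $g<h-1$, we have $s_g=p_{g+1}$ if $\sigma_{g+1}\in P$, and $s_g=q_{g+1}$ otherwise. Also $q_g[g+1]=w_{g+1}$. The digit of $p_g[g]$ equals the bit of $\alpha_{g+1}$ stored at $q_g[g]$, and equals $*$ if no such bit is stored there.
\item[(D3)] The rows $p_0$ and $q_0$ have the address $\alpha_0$.
\end{enumerate}
The descent is \textbf{complete} if $\sigma_g\in P$ for $0<g<h$. Its \textbf{start} is $s_{h-1}$ and its \textbf{result} is $p_0$.

\begin{lemma}\label{lem:descent}
From any start row, Eloise can make the descent legal. The result of a legal complete descent has the same ancestor at height $h$ as the start. Conversely, once the start is chosen, Abelard can pick any row $r$ with that ancestor and force the descent to be either illegal, or complete with result $r$.
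\end{lemma}
\begin{proof}
Call block $g$ \emph{correct} if $p_g[g]$ and $q_g[g]$ both have address $\alpha_g$. Eloise can obey the conditions on ancestors and on $s_g$ while keeping all blocks correct. For $g<h-1$, the parent of $p_g[g]$ then has address $\alpha_{g+1}$. So the digit and the stored bit in (D2) are both bit number $\alpha_g$ of $\alpha_{g+1}$, or both $*$. The second claim follows from (D1) and (D2).

While all blocks are correct, Abelard spells the address of $r[g]$ as $\alpha_g$ and plays $\sigma_g\in P$. Suppose that block $g>0$ is incorrect. He uses $\sigma_g$ to select a pointer whose ancestor at height $g$ has an address different from $\alpha_g$. As $\alpha_{g-1}$ he spells a position where they differ, which is possible by \eqref{eq:room}. By (D1) and (D2), block $g-1$ is again incorrect unless the descent is illegal. An incorrect block $0$ violates (D3).
\end{proof}

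Let $\All_h[\psi(r_1,r_2)]$ say that both descents from level $h$ are legal, and that if both are complete, then their results $r_1,r_2$ satisfy $\psi$. By Lemma \ref{lem:descent}, it acts as a universal quantifier over the rows below two vertices of height $h$ chosen by Eloise.

If $P$ is a type and $\psi$ is a check, then this is a check whose length does not depend on $m$. Indeed, the row $w_0$ is recognized by its colour. The roots of its forest represent the heights $0,\dots,H$, and their order is definable by the choice of $\Sigma_0,\dots,\Sigma_H$. So we can quantify over heights and read the pointers and switches of each block. The vertex $r[g]$ is represented by the root of $F_r$ with the appropriate shape. Two nodes seen from different rows are the same iff their names have the same value. In the same way, tags and field numbers tell whether two visible variables are the same variable.

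We can now count.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
A conjunct of constant size says that exactly the types realized in $\MM$ are realized. We consider only models of size $n$ that satisfy it. Set aside one most frequent type of $\MM$. For each other realized type $\pi$ we construct a check $\chi_\pi$, and we let $\chi:=\bigwedge_\pi(\pi(u)\to\chi_\pi)$. The second conjunct of our sentence is $\chi^\sharp$ under the prefix \eqref{eq:prefix}. By Lemma \ref{lem:table}, the total size is $3m+O(\ell)$.

Fix $\pi$. Let $k\leq m$ be its count in $\MM$, and let $P$ be the set of points of type $\pi$ in the model being evaluated. By Lemma \ref{lem:table}, it suffices to achieve the following.
\begin{itemize}
\item If $|P|=k$ and Abelard plays distinct tags, then Eloise can play distinct keys and make $\chi_\pi$ true.
\item If $|P|\neq k$, then Abelard can play distinct tags and make $\chi_\pi$ false.
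\end{itemize}
In the remaining cases, where tags collide or $u$ has the type set aside, Eloise wins by playing distinct keys.

Let $t=\max(0,\lceil(k-N)/2\rceil)\leq T$. Declare \textbf{active} the first $k-2t$ base variables in the prefix, the last $t$ regular pairs, and the final pair. The colours record this for each $\pi$. They also mark the final pair and the last regular pair. Let $A$ be the set of values of the active base variables.

\medskip\noindent\emph{The case $t=0$.} Let $\chi_\pi$ use $\All_H$ to express that the active base variables have distinct values, that the existential ones among them have values in $P$, and that
\[
(y_*\in P\setminus A\ \text{ and }\ A\not\subseteq P)\quad\text{or}\quad(y_*\notin P,\ A\subseteq P\ \text{ and }\ (z\in P\to z\in A)).
\]
The conditions $A\not\subseteq P$ and $z\in A$ need only an existential row quantifier. The other conditions are universal statements about at most two rows. By Lemma \ref{lem:descent}, Eloise can win from a given choice of base variables iff it meets the first two requirements and $A$ is equal to or incomparable with $P$.

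If $|P|=k$, she has room to meet the first two requirements, and any $k$-element set is equal to or incomparable with $P$. If $|P|\neq k$, Abelard plays distinct tags in order, using points of $P$ as long as they last. If she meets the first two requirements, then $|A|=k$ and one of $A,P$ properly contains the other. So she loses.

\medskip\noindent\emph{The check for $t\geq1$.} Now $k-2t\geq N-1$, so all tags are active. An active pair $(b,y)$ is
\begin{itemize}
\item \textbf{void} if $b\notin P$;
\item \textbf{accepted} if it is regular, $b,y\in P$, and either $y\neq y_*$ or it is the last regular pair;
\item \textbf{contested} otherwise.
\end{itemize}
The \textbf{level} $h$ of a play is $H$ if $z\notin P$. Otherwise it is the largest $g\geq1$ such that the last pair of block $g$ is active and not accepted. It exists because the final pair is never accepted. Both players know $h$ before block $h-1$ begins.

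The \textbf{counted} variables are the active base variables and the variables of the accepted pairs in blocks $g\geq h$. Let $\Sep(r_1,r_2)$ say that any two distinct counted variables, each visible from $r_1$ or $r_2$, have distinct values.

If $h=H$, the check $\chi_\pi$ requires $y_*\in P$. Using $\All_H$, it also requires that the counted variables have distinct values different from $y_*$, and that the existential ones have values in $P$. If $h<H$, it requires one of the following.
\begin{enumerate}
\item[(W1)] Some tag has a value outside $P$, or some block $g\geq h$ contains a void pair although its last pair is not void.
\item[(W2)] We have $c_{h-1}\in P$, $s^1_{h-1}[h]=w_h$, and $\All_h[\text{no contested pair of block $h$ is visible from }r_1]$.
\item[(W3)] We have $c_{h-1}\notin P$, $s^2_{h-1}[h]=w_h$, and $\All_h[\Sep]$. Moreover, in some contested pair $(b,y)$ of block $h$, the value of $b$ is that of a counted variable visible from $s^1_{h-1}$.
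\end{enumerate}
All row quantifiers here are existential, so $\chi_\pi$ is a check. At any moment of a play, call a point of $P$ \textbf{fresh} if it is neither in $A$ nor a value in an earlier accepted pair.

\medskip\noindent\emph{Eloise wins if $|P|=k$.} She gives her base variables distinct values different from the tags, with the active ones in $P$. She then picks $y_*\in P\setminus A$. If $z\notin P$, she wins by Lemma \ref{lem:descent}. If $z\in P$ and some tag is outside $P$, then (W1) holds. Otherwise there are exactly $2t$ fresh points.

She plays the active pairs as follows until the level is determined. If no pair has been contested, the pair is regular and $b$ is fresh, she answers with a fresh $y\neq b$. She avoids $y_*$ except in the last regular pair. This is possible, since at least $2i$ points are fresh when $i$ active regular pairs remain. In all other cases she answers outside $P$.

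The counted variables thus have distinct values, and no block above $h$ has a contested pair. Assume that (W1) fails. If block $h$ has no contested pair, she wins by (W2). Otherwise let $(b,y)$ be its first contested pair. If $b$ is not fresh, she wins by (W3).

It remains to exclude a fresh $b$. In that case the pair would be final and not void. Since (W1) fails, no earlier pair would be void either. So all $t$ active regular pairs would be accepted, leaving no fresh point, a contradiction.

\medskip\noindent\emph{Abelard wins if $|P|\neq k$.} He plays distinct tags, using points of $P$ as long as they last. Suppose that the active base variables and $y_*$ do not receive distinct values in $P$. He then plays $z\notin P$ and wins by Lemma \ref{lem:descent}. Here we use that if a tag lies outside $P$, then every point of $P$ is a tag, so there is no suitable $y_*$.

Otherwise he plays $z\in P$. Now $y_*$ is fresh, and the number of fresh points is not $2t$. Say that Eloise \emph{cheats} in an accepted pair $(b,y)$ if $y=b$ or $y$ is not fresh.

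Until she cheats or a pair is contested, he plays fresh points in the active pairs, taking $y_*$ only when no other is left. He can always do so. At a regular pair $y_*$ is still fresh: she cannot have used it in an accepted pair, and had he used it, her answer would have been a cheat or made the pair contested. If the final pair is reached in this way, then $2t$ fresh points have been used. So there were more than $2t$, and one is left.

After her first cheat, he maintains the following in the current block $g$. There is a vertex $v$ of height $g$, the \emph{arena}, and there are two distinct variables $x,x'$ with the same value. Each is an active base variable or belongs to an accepted pair. The variable $x$ is visible from a row $r$ below $v$, and $x'$ is visible from a row below $w_g$. At the first cheat, $x'$ is the cheating variable, $x$ is the variable whose value it repeats, and $v=r[g]$ for a row $r$ from which $x$ is visible.

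On each move he chooses a child of the arena below which no handle has yet been played in an active pair. He plays the handle of a row below that child. If the last pair $(b,y)$ of the block is accepted, then $g>1$, and he updates the arena as follows.
\begin{itemize}
\item If $b$ was played in this way as the handle of a row $r$, the new arena is $r[g-1]$. The new $x$ is that handle and the new $x'$ is $b$.
\item Otherwise the first cheat occurred in this very pair. He keeps $x,x',r$ and takes $r[g-1]$ as the arena.
\end{itemize}
In both cases $x'$ is stored at $w_g$, so it is visible from every row below $w_{g-1}$. When an arena is set up, at most two handles below it have been played. Block $g$ has $4n_g+18$ variables, so by \eqref{eq:room} a suitable child always exists.

All these moves lie in $P$. As the final pair cannot be accepted, some pair $(b,y)$ is eventually contested. He then plays outside $P$ for the rest of that block. This block is block $h$, and $(b,y)$ is its only contested pair. Condition (W1) fails. If Eloise plays $c_{h-1}\in P$, he refutes (W2) by steering the first descent to a row from which $(b,y)$ is visible.

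Suppose that she plays $c_{h-1}\notin P$. If $b$ was fresh, it is not the value of a counted variable, and (W3) fails. Otherwise $b$ is the handle of a row below the arena, and no other counted variable has this value. A handle is visible only from its own row, so (W3) forces $s^1_{h-1}[h]$ to be the arena. Abelard steers the two descents to rows from which $x$ and $x'$ are visible. Then $\Sep$ fails, and so does (W3).
\end{proof}

\section{Lower bounds via games}\label{sec:lower}

In this section all constants are absolute. Let $m\geq2$, and let
\[
\varphi=Q_1v_1\dots Q_qv_q\,\theta
\]
be a prenex sentence with distinct variables that defines $\MM$. Suppose that its size is at most $3m+\delta$, where $\delta\geq0$, and put $d:=3\delta+12$. Let $\pi$ and $\pi'$ be the types with $m$ and $m+\Delta$ points. We first show that almost all of $\varphi$ has a very restricted form.

\begin{lemma}\label{lem:form}
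We have $m\leq q\leq m+\delta+3$, and $\theta$ has at least $m-1$ atoms. Moreover, there is $k_0\in\{m-1,m\}$ with the following property. Call the first $k_0$ variables \textbf{early} and the others \textbf{late}. Call an early variable \textbf{simple} if it occurs in exactly one atom, and this atom compares it with a late variable. Then there are at most $d$ late variables, and at most $d$ atoms contain no simple variable.
\end{lemma}
\begin{proof}
Join two variables by an edge if they occur in a common atom. For a variable $v$, let $Z_v$ be its connected component in the subgraph induced by $v$ and the variables after it. Let $N_v$ be the set of variables before $v$ that have a neighbour in $Z_v$. If $u$ is the last variable of $N_v$, then $Z_v\subseteq Z_u$, and hence $N_v\subseteq N_u\cup\{u\}$.

Suppose that $|N_v|\leq m-2$ for all $v$. Obtain $\MM'$ from $\MM$ by changing the type of one point from $\pi$ to $\pi'$. Play $\varphi$ on both models, transferring Eloise's moves from $\MM$ to $\MM'$ and Abelard's moves in the other direction. We keep the two assignments partially isomorphic on each set $N_v\cup\{v\}$. When $v$ is reached, they are so on $N_v$ by the inclusion above. The move can then be matched, because both models have at least $m-1$ points of each of $\pi$ and $\pi'$ and agree on the other types. The variables of every atom lie in some $N_v\cup\{v\}$. So Eloise also wins on $\MM'$, a contradiction.

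Fix $v$ with $|N_v|\geq m-1$, and let $\theta$ have $p$ atoms. For each $x\in N_v$ select an atom joining $x$ to $Z_v$. These atoms are distinct, so $p\geq|N_v|$. Also $q\geq|N_v|+1$. From $q+2p-1\leq3m+\delta$ we obtain
\[
q\leq m+\delta+3\qquad\text{and}\qquad(q-|N_v|)+2(p-|N_v|)\leq\delta+4 .
\]
Let $k_0$ be the minimum of $m$ and the number of variables before $v$. Then $Z_v$ consists of late variables, and there are at most $\delta+4$ late variables. A variable of $N_v$ is simple unless it is late or occurs in one of the at most $(\delta+4)/2$ unselected atoms. So at most $2\delta+8$ selected atoms lack a simple variable. Adding the unselected atoms gives at most $d$.
\end{proof}

For the next three lemmas, assume that $\Delta\geq d$. Let $\AAA_0\subseteq\AAA_1\subseteq\dots\subseteq\AAA_\infty$ be models in which $\AAA_j$ has $j$ points of type $\pi$, infinitely many of type $\pi'$, and as many of each other type as $\MM$.

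For $j\leq m+\delta+3$ we have $2m+\Delta-j\geq q$. So $\AAA_j$ agrees on $\varphi$ with the model of size $n$ obtained by keeping only $2m+\Delta-j$ points of type $\pi'$. Also $\AAA_\infty$ agrees on $\varphi$ with $\AAA_{m+\delta+3}$. It follows that $\varphi$ is true in $\AAA_m$, and false in $\AAA_\infty$ and in all $\AAA_j$ with $j<m$.

Let $\varphi_k$ be $\varphi$ without its first $k$ quantifiers. Under an assignment, call a variable \textbf{private} if its value has type $\pi$ and is not the value of another assigned variable.

\begin{lemma}\label{lem:critical}
Let $k\leq j\leq m$ and $j<j'\leq\infty$, and suppose that $\AAA_j$ and $\AAA_{j'}$ disagree on $\varphi$. Then some assignment of $v_1,\dots,v_k$ in $\AAA_j$ gives $\varphi_k$ the same truth value as $\varphi$ in each of the two models. At most $2(q-k)$ of these variables are not private.
\end{lemma}
\begin{proof}
Remove the quantifiers one by one. At each step, one model needs a particular witness or counterexample, while the other keeps its truth value under every choice. If the needed point lies outside $\AAA_j$, an automorphism of $\AAA_{j'}$ moves it to an unused point of type $\pi$ in $\AAA_j$. Such a point exists because fewer than $j$ variables have been assigned.

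At the end, fewer than $q-k$ points of type $\pi$ in $\AAA_j$ are unused, since otherwise the models would agree on $\varphi_k$. So the $k$ variables take more than $k-(q-k)$ distinct values of type $\pi$. The bound follows.
\end{proof}

The \textbf{$\land$-depth} of a quantifier-free formula is the largest number of conjunctions on a branch of its syntax tree. The first tower comes from separating $\AAA_m$ from a larger model.

\begin{lemma}\label{lem:and}
The $\land$-depth of $\theta$ is at most $\tow(O(d))$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:critical} with $k=k_0$, $j=m$ and $j'=\infty$. We get an assignment of the early variables under which $\varphi_{k_0}$ is true in $\AAA_m$ and false in $\AAA_\infty$. There are $r\leq d$ late variables. All but at most $3d$ atoms contain a private simple variable.

Fix a branch of $\theta$. Each conjunction on it has one conjunct off the branch, and these conjuncts are disjoint subformulas. All but at most $3d$ of them have a private simple variable in every atom. For such a conjunct $\beta$, let its \emph{box} be the set of values of its simple variables. The boxes are disjoint, and no other early variable has a value in them.

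Associate with $\beta$ a structure on its box together with a constant $\star$, which stands for any point outside the box. Its one relation consists of the $r$-tuples of values for the late variables that satisfy $\beta$. These structures fall into at most $\tow(O(d))$ classes under the $d$-round game. It thus suffices to show that no class contains $K:=d^2+d+1$ of the conjuncts.

Suppose that $\beta_1,\dots,\beta_K$ are in one class, numbered from the root downwards. We transfer Eloise's win from $\AAA_m$, on the \emph{left}, to $\AAA_\infty$, on the \emph{right}. Existential moves are made on the left and answered on the right. Universal moves are made on the right and answered on the left. Each side has its own copy of the boxes $1,\dots,K$. The points of $\AAA_\infty\setminus\AAA_m$ are called \emph{new}.

A repeated point is answered as before. A point of $\AAA_m$ outside these boxes is answered by itself. During the play we \emph{link} some left boxes with right boxes. Moves in linked boxes are answered by a winning strategy in the game on the associated structures, with moves elsewhere read as $\star$.

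Put $K_i:=K-id$. After $i$ rounds we maintain that, for every index $j\leq K_i$, the two boxes numbered $j$ are either both untouched or linked with each other. The remaining moves in round $i+1$ are answered as follows.
\begin{itemize}
\item For a move in an untouched box of index at most $K_i$, link it with the box of the same index on the other side.
\item Answer any other move on the left with an unused new point.
\item Any other move on the right is a new point or lies in an untouched box of index above $K_i$. Choose an untouched left box with index in $(K_{i+1},K_i]$. One exists because $i<d$. If the move is a new point, answer with any point of that box and leave the box unlinked. Otherwise link the two boxes.
\end{itemize}
This maintains the invariant. It also preserves types and equalities among the late variables. So all atoms outside $\beta_1,\dots,\beta_K$ have the same truth value on both sides.

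We claim that if $\beta_j$ is false on the right, then some $\beta_i$ with $i\leq j$ is false on the left. If the right box $j$ is touched, it is linked to a left box $i\leq j$, and the two conjuncts have the same truth value. If it is untouched, then each of our conjuncts is false whenever its box is untouched. For $j\leq K_r$, take $i=j$. Otherwise take an untouched left box of index at most $K_r$, which exists because $K_r>d$.

Let $\beta_i$ be the first of our conjuncts that is false on the left. The earlier ones are true on both sides. The conjunction having $\beta_i$ as a conjunct is false on the left, and it contains all the later ones. Since $\theta$ is monotone in its subformulas, its truth on the left implies its truth on the right. The same holds if no $\beta_i$ is false on the left. Thus $\varphi_{k_0}$ is true in $\AAA_\infty$, a contradiction.
\end{proof}

The second tower comes from separating $\AAA_m$ from smaller models. Call two subformulas \textbf{twins} if each of their atoms contains a simple variable and they differ only by a renaming of simple variables. The quantifiers binding these variables are irrelevant. We ignore the bracketing of iterated disjunctions.

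\begin{lemma}\label{lem:or}
No disjunction in $\theta$ has $4(w+d)+2$ disjuncts that are pairwise twins with $w$ atoms each.
\end{lemma}
\begin{proof}
Suppose otherwise. There are at most $m$ simple variables, so $w<m$. Apply Lemma \ref{lem:critical} with $k=j=m-w$ and $j'=m$. We get an assignment in $\AAA_{m-w}$ under which $\varphi_k$ is false in $\AAA_{m-w}$ and true in $\AAA_m$. Only early variables are assigned, and $r:=q-k\leq w+d$ variables remain.

At most $3r$ of the twins contain a simple variable that is unassigned or not private. So there are twins $\gamma_0,\dots,\gamma_{r+1}$ all of whose simple variables are assigned and private. Let $D_0,\dots,D_{r+1}$ be the sets of values of their simple variables. Each has $w$ points. Let $\varphi_k^-$ be $\varphi_k$ with the disjunct $\gamma_0$ deleted, and let $\mathfrak B$ be $\AAA_m$ with $D_0$ removed.

We transfer Eloise's win from $\varphi_k$ on $\AAA_m$ to $\varphi_k^-$ on $\mathfrak B$. Points outside the sets $D_i$ are answered by themselves. When a set $D_i$ is first touched on one side, we link it to an untouched set on the other side. Moves in linked sets are answered through the bijection given by the renaming.

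After $r$ rounds, each side still has an untouched set. Linked twins have equal truth values, and so do all untouched twins. Hence $\gamma_0\lor\dots\lor\gamma_{r+1}$ in $\AAA_m$ has the same value as $\gamma_1\lor\dots\lor\gamma_{r+1}$ in $\mathfrak B$. All other atoms agree, so $\mathfrak B$ satisfies $\varphi_k^-$.

Mapping the $w$ points of $\AAA_m\setminus\AAA_{m-w}$ onto $D_0$ and fixing all other points gives an isomorphism from $\mathfrak B$ to $\AAA_{m-w}$. It fixes the values of the free variables of $\varphi_k^-$. Thus $\AAA_{m-w}$ satisfies $\varphi_k^-$, and by monotonicity also $\varphi_k$. This is a contradiction.
\end{proof}

We now combine the two restrictions.

\begin{theorem}\label{thm:lower}
There are absolute constants $a,c>0$ such that every model $\MM$ realizing at least two types satisfies $C(\MM)\geq3m+a\min(\Delta,\lambda(m))-c$.
\end{theorem}
\begin{proof}
We may assume $m\geq2$. Take a smallest defining sentence and put $\delta=\max(0,C(\MM)-3m)$. By \eqref{eq:old} we have $\delta\leq C(\MM)-3m+3$. So it suffices to prove $\min(\Delta,\lambda(m))=O(d)$. This is clear if $\Delta<d$, so assume $\Delta\geq d$.

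Let $W_h$ be the largest number of atoms in a subformula of $\theta$ with $\land$-depth at most $h$, and let $W_{-1}=1$. Such a subformula is a disjunction of atoms and conjunctions, each with at most $w:=2W_{h-1}$ atoms. At most $d$ of the disjuncts contain an atom without a simple variable.

Up to twins, each other disjunct is determined by a word of length less than $2w$ in prefix notation. The letters are $\land$, $\lor$, and a late variable with a sign. So there are at most $(2d+3)^{2w}$ classes of twins, and Lemma \ref{lem:or} gives
\[
W_h\ \leq\ w\bigl(d+(2d+3)^{2w}(4w+4d+2)\bigr)\ \leq\ 2^{2^{O(W_{h-1}+d)}} .
\]
Hence $W_h\leq\tow(O(h+d))$. Lemmas \ref{lem:form} and \ref{lem:and} now yield $m-1\leq\tow(\tow(O(d)))$, that is, $\lambda(m)=O(d)$.
\end{proof}

Theorem \ref{thm:main} follows from Theorems \ref{thm:upper} and \ref{thm:lower}, together with the bound $3m+3\Delta+c_\tau$ of \eqref{eq:old}.

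\section{Expected description complexity}\label{sec:expected}

Let $\mathbb E_n$ denote expectation over a uniformly random $\tau$-model with domain $\{1,\dots,n\}$. It was shown in \cite{JKV} that $\mathbb E_n[C]\sim3n/2^{|\tau|}$. Theorem \ref{thm:main} reduces the estimate to the expectation of the second largest type count $m$, with an error of known order.

\begin{corollary}
For fixed $\tau$ and $n\to\infty$, we have $\mathbb E_n[C]=3\,\mathbb E_n[m]+\Theta(\lambda(n))$. If $\tau$ consists of one predicate, then
\[
\mathbb E_n[C]=\frac{3n}{2}-3\sqrt{\frac{n}{2\pi}}+\Theta(\log^*\log^*n).
\]
\end{corollary}
\begin{proof}
A model with only one realized type has $m=0$ and bounded description complexity. So by Theorem \ref{thm:main}, every model satisfies $-O(1)\leq C-3m\leq O(\lambda(n))$.

The difference of two given type counts is a sum of $n$ independent, identically distributed variables with mean zero and positive variance. By the central limit theorem, with probability tending to one all these differences exceed $n^{1/4}$ in absolute value, and all type counts exceed $\log n$. In that event $\min(\Delta,\lambda(m))\geq\lambda(n)-1$. This proves the first claim.

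For one predicate, $m=n/2-|X-n/2|$, where $X$ is binomial with parameters $n$ and $1/2$. De Moivre's formula for the mean deviation and Stirling's approximation give
\[
\mathbb E\,|X-n/2|=\lceil n/2\rceil\binom{n}{\lceil n/2\rceil}2^{-n}=\sqrt{\frac{n}{2\pi}}+O(n^{-1/2}).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that, over a fixed unary vocabulary, description complexity is $3m+\Theta(\min(\Delta,\log^*\log^*m))$ up to an additive constant. A shortest description may omit the largest type at very little cost, but the cost is unbounded.

We have not determined the constant factor in the remainder. Our upper bound formulas also use more than $m$ nested quantifiers by a margin of order $\lambda(m)$. It would be interesting to know how the size grows when the quantifier rank is kept within a constant of $m$.

\end{document}
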